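\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\bx{{\bm x}}
\def\by{{\bm y}}
\def\bh{{\bm h}}
\def\bA{{\bm A}}
\def\bU{{\bm U}}
\def\bJ{{\bm J}}
\def\bS{{\bm\Sigma}}
\def\xs{{\bm x}^\star}
\def\xo{{\bm x}^\circ}
\def\xh{\widehat{\bm x}}
\def\xt{\widetilde{\bm x}}
\def\Om{\Omega_{\bm w}}
\def\F{{\cal F}}
\def\Ex{{\cal E}}

\begin{document}

\title{\bf\Large Optimal Rates for Ordered Weighted $\ell_1$ Regularization\\ with Clusters of Imperfectly Correlated Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns {\it ordered weighted} $\ell_1$ (OWL) regularization when the $p$ variables of a Gaussian design form unknown clusters, and the signal is constant on each of $s$ clusters and zero elsewhere. Figueiredo and Nowak bounded the error from $n$ measurements with noise level $\varepsilon$ by $O(\sqrt{s\log p/n}+\varepsilon)$. We show that, for one fixed choice of weights and $n\gtrsim s\log p$, the error is $O\bigl((1-\rho)\,s\log p/n+\varepsilon\bigr)$, where $\rho\ge 1/2$ is the share of variance common to a cluster. Thus the first term of their bound can be squared, and it vanishes for identical columns. The LASSO cannot attain this rate. We also prove that OWL recovers the individual coefficients in the $\ell_1$ norm, and so approximately equalizes them within clusters, even when the correlation stays bounded away from one. The cluster sizes are arbitrary, and different clusters may be correlated. Over a polynomial range of sample sizes, no permutation-invariant norm improves either noiseless bound by more than a constant factor. The proofs rest on a Pinsker-type inequality and a dimension-free Gaussian width bound for the OWL norm.
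\end{abstract}

\section{Introduction}
\subsection{Definitions, Model, and Preview of the Results}

Given weights $w_1\ge\cdots\ge w_p\ge0$, with $w_1>0$ and $p\ge2$, the OWL norm of $\bx\in\R^p$ is
\[
\Om(\bx)=\sum_{i=1}^p w_i\,|x|_{[i]},
\]
where $|x|_{[1]}\ge\cdots\ge|x|_{[p]}$ are the sorted magnitudes of the entries. We observe $\by=\bA\xs+\bm\nu$, where the $n$ rows of $\bA$ are independent ${\cal N}(\bm 0,\bS)$ vectors, and estimate $\xs$ by solving
\begin{equation}\label{c2}
\min_{\bx\in\R^p}\Om(\bx)\quad\text{subject to}\quad \tfrac1n\|\bA\bx-\by\|_2^2\le\varepsilon^2
\end{equation}
or
\begin{equation}\label{c1}
\min_{\bx\in\R^p}\Om(\bx)\quad\text{subject to}\quad \tfrac1n\|\bA\bx-\by\|_1\le\varepsilon .
\end{equation}
The noise $\bm\nu$ may depend on $\bA$. Throughout, we assume only that $\xs$ is feasible for the program in use.

Write $\|\bh\|_\bS=(\bh^T\bS\bh)^{1/2}$ and $\bar w=p^{-1}\sum_iw_i$. For $\|\xs\|_1\le\sqrt s$, Figueiredo and Nowak \cite[Theorem 3.1]{FN14} proved that
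\begin{equation}\label{old}
\E\,\|\xh-\xs\|_\bS\ \lesssim\ \|\bm C\|_1\,\frac{w_1}{\bar w}\sqrt{\frac{s\log d}{n}}+\varepsilon ,
\end{equation}
where $\bS=\bm C^T\bm C$, the matrix $\bm C$ has $d\ge2$ rows, and $\|\bm C\|_1$ is the largest $\ell_1$ norm of a column. Their Theorem 1.1 specializes this to independent clusters of {\it identical} columns. In that case strictly decreasing weights make $\xh$ constant on clusters, and \eqref{old} also bounds the Euclidean error for signals that are constant on clusters.

We work in a larger cluster model. Let $G_1,\dots,G_q$ be a partition of $\{1,\dots,p\}$, unknown to the estimator. Let $\bU$ be the $q\times p$ matrix of cluster sums, $(\bU\bx)_g=\sum_{i\in G_g}x_i$, and put $\bJ=\bU^T\bU$. Assume that
\begin{equation}\label{model}
\Sigma_{ii}=1\ \text{ for all } i,\qquad \bS\succeq\rho\,\bJ,\qquad \tfrac12\le\rho\le1 .
\end{equation}
Equivalently, the columns of $\bA$ can be represented as
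\begin{equation}\label{latent}
\bm a_i=\sqrt\rho\;\bm b_g+\sqrt{1-\rho}\;\bm\xi_i,\qquad i\in G_g .
\end{equation}
Here the $\bm b_g$ are independent standard Gaussian vectors. The $\bm\xi_i$ are standard Gaussian and independent of the $\bm b_g$, but arbitrarily correlated with one another, within and across clusters. Identical columns correspond to $\rho=1$. Sign flips of columns can be absorbed into $\bx$, so we omit them.

Call a vector {\it $s$-clustered} if it is constant on each of at most $s$ clusters and zero elsewhere. Such a vector may have far more than $n$ non-zero entries.

\begin{theorem}\label{thm:preview}
Assume \eqref{model}, let $\xs$ be $s$-clustered with $\|\xs\|_1\le\sqrt s$, and take $w_i=\log(p^2/i)$. Suppose that
\[
n\ \ge\ K s\,\bigl(\log(1+q/s)+(1-\rho)\log p\bigr),
\]
where $K$ is a sufficiently large absolute constant. Then, with probability at least $1-e^{-n/32}$, every solution $\xh$ of \eqref{c2} or \eqref{c1} satisfies
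\begin{description}
\item[(i)] $\displaystyle \frac{\|\xh-\xs\|_1}{\sqrt s}\ \lesssim\ \sqrt{\frac{(1-\rho)\,s\log^2p}{n}}+\sqrt{\varepsilon\log p}$;
\item[(ii)] $\displaystyle \|\xh-\xs\|_\bS\ \lesssim\ (1-\rho)\,\frac{s\log p}{n}+\varepsilon$.
\end{description}
If $\rho=1$, then also $\|\xh-\xs\|_2\lesssim\varepsilon$.
\end{theorem}

Part (ii) replaces the rate $\sqrt{s\log p/n}$ by its square, multiplied by $1-\rho$. For identical columns it gives exact noiseless recovery from $O(s\log(1+q/s))$ measurements, a number that does not involve $p$. Part (i) is an approximate clustering statement, since $\xs$ is constant on clusters. It applies, for example, at correlation $1/2$. The weights depend on $p$ alone.

Theorem~\ref{thm:preview} follows from Theorem~\ref{thm:main}, which allows general weights, covariances and signals, and which contains \eqref{old} up to an absolute constant. Section~\ref{sec:lower} gives three converses. First, an estimate with at most $n$ non-zero entries cannot improve on the order $\sqrt{(1-\rho)s/n}$ in (ii). Second, the first terms in (i) and (ii), including their logarithms, are optimal among all permutation-invariant norms, for $n$ up to $\min\{c(1-\rho)s^3,p^{1/8}\}$. Third, at $\rho=1/2$ and over a range of noise levels, the term $\sqrt{\varepsilon\log p}$ is unavoidable for any estimator that is not given the partition.

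\subsection{Related Work}

The OWL norm extends the OSCAR penalty of Bondell and Reich \cite{BR08}. It was introduced by Zeng and Figueiredo \cite{ZF14} and, under the name SLOPE, by Bogdan {\it et al} \cite{B15}. The closest results to ours are those of \cite{FN14} and its conference version \cite{FN16}, whose error bounds decay as $n^{-1/2}$. For non-identical columns of unit norm, \cite{FN14} gives the condition $\|\by\|_2\|\bm a_i-\bm a_j\|_2<\min_k(w_k-w_{k+1})$ for an exact tie in the penalized least squares estimate. That estimate is zero unless $\|\by\|_2>\bar w$. For bounded $w_1/\bar w$, the condition therefore requires correlation $1-O(p^{-2})$. Bogdan {\it et al} \cite{B22} later characterized exact recovery of the pattern of ties through an irrepresentability condition.

Su and Cand\`es \cite{SC16} and Bellec, Lecu\'e and Tsybakov \cite{BLT18} proved minimax rates for SLOPE, for independent designs and under restricted eigenvalue conditions, respectively. Neykov \cite{N26} treats general symmetric constraints with well-conditioned designs. These results measure sparsity in coordinates, so each active cluster is charged its full size. Dalalyan, Hebiri and Lederer \cite{DHL17} show that high correlation can help the in-sample prediction of the LASSO. Other methods use the correlation structure explicitly: B\"uhlmann {\it et al} \cite{B13} cluster the columns first, and Li {\it et al} \cite{L18} build a penalty from an estimate of $\bS$. Such methods can do better when the partition can be identified, which \eqref{model} does not guarantee.

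Several ingredients of our proofs are standard. We pass from Gaussian widths to recovery as in \cite{V15,FN14}, with the localization used in \cite{MPT07,C12}. For $\rho=1$, little more than the usual compressed sensing argument is needed. The main new steps are Theorems~\ref{thm:pinsker} and~\ref{thm:width}, which handle $\rho<1$, and the lower bounds. Uniform convexity of a norm is known to help minimum-norm interpolation \cite{D22,KB26}. The OWL norm is polyhedral, and our two theorems provide a substitute for that property. They are modeled on Pinsker's inequality and the variational formula for entropy, and were suggested by the classical relation between logarithmic weights and the space $L\log L$ \cite{BS88}.

\subsection*{Notation}
Vectors and matrices are bold, $\bx_G$ is the restriction of $\bx$ to $G$, and $a_+=\max\{a,0\}$. We write $|E|$ for cardinality or Lebesgue measure. The relation $a\lesssim b$ means that $a\le Kb$ for an absolute constant $K$. The constants $K$ and $c$ may differ between statements. Logarithms are natural, and $\bar\Phi$ is the standard normal upper tail.

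\section{Quantitative OWL Variable Clustering}\label{sec:cluster}
\subsection{Introduction}

Averaging a vector over clusters cannot increase its OWL norm. This section measures how much the norm decreases. The relevant property of the weights is
\[
\kappa=\min_{1\le k<p}\,k\,(w_k-w_{k+1}),
\]
which we assume to be positive. Fix a non-zero vector $\xo\ge\bm0$ whose support $S$ is a union of clusters, and which is constant on each of them. Put $R=\|\xo\|_1$ and
\[
\F=\{\bx\ge\bm0:\ \bx_{S^c}=\bm0,\ \bU\bx=\bU\xo\},\qquad \Ex(\bx)=\Om(\bx)-\Om(\xo).
\]
The elements of $\F$ are obtained from $\xo$ by redistributing mass inside clusters.

\subsection{A Pinsker-Type Inequality and a Width Bound}

\begin{theorem}\label{thm:pinsker}
Every $\bx\in\F$ satisfies $\displaystyle \Ex(\bx)\ge\frac{\kappa}{144R}\,\|\bx-\xo\|_1^2$.
\end{theorem}

\begin{theorem}\label{thm:width}
Let $\bm\zeta$ be a centered Gaussian vector in $\R^p$, with any covariance such that $\E\zeta_i^2\le\eta^2$ for all $i$. For every $\delta\ge0$,
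\[
\E\sup\bigl\{\langle\bm\zeta,\bx-\xo\rangle:\ \bx\in\F,\ \Ex(\bx)\le\delta\bigr\}\ \lesssim\ \eta\sqrt{R\delta/\kappa}.
\]
\end{theorem}

Theorem~\ref{thm:pinsker} and H\"older's inequality would give this bound with an extra factor $\sqrt{\log p}$. Removing that factor is what makes the final rates sharp.

\subsection{Proofs of Theorems \ref{thm:pinsker} and \ref{thm:width}}

We first pass to a continuous model, in which a cluster can be split at any rank. Let $M=|S|$, and order the coordinates so that $\xo$ is non-increasing and each cluster in $S$ is an interval. Consider the strip $(0,\infty)\times(0,1]$, with points $(t,\omega)$ and Lebesgue measure. The {\it lift} of a vector $\bx$ is the function $X$ on the strip that vanishes for $t>M$ and is otherwise given by
\[
X(t,\omega)=x_{j+\lceil m\omega\rceil}\qquad\text{if $\lceil t\rceil$ lies in the cluster }\{j+1,\dots,j+m\}.
\]
Each index in $S$ is used on a set of measure one, so sums over $S$ become integrals over the strip. An integral written without a differential is taken on the strip.

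The lift of $\xo$ is a non-increasing function $f(t)$ of $t$ alone, with integral $R$. For $\bx\in\F$,
\begin{equation}\label{mart}
X\ge0,\qquad \int_0^1X(t,\omega)\,d\omega=f(t)\quad\text{for all }t .
\end{equation}
With $|x|_{[i]}=0$ for $i>p$, define, for real $k\ge0$,
\[
H(k)=\int_0^k\bigl(|x|_{[\lceil t\rceil]}-f(t)\bigr)dt=\sup_{|E|=k}\int_EX-\int_0^kf(t)\,dt,
\qquad D=\int_0^\infty H(k)\,\frac{dk}{k}.
\]
Taking $E=\{t\le k\}$ shows that $H\ge0$. The function $H$ is linear between integers, and it vanishes at $0$ and on $[M,\infty)$. Summation by parts gives
\[
\Ex(\bx)=\sum_{j<p}(w_j-w_{j+1})H(j)\ge\kappa\sum_{j<p}H(j)/j .
\]
The function $(1-|k-j|)_+$ has integral at most $2/j$ against $dk/k$. Indeed, the integral is $2\log2$ for $j=1$, and at most $1/(j-1)$ otherwise. Hence
\begin{equation}\label{DE}
D\le2\,\Ex(\bx)/\kappa .
\end{equation}

The next lemma bounds $D$ from below in two ways. The first uses exchanges between nearby ranks, and the second uses exchanges between distant ranks. For $0\le a\le1/4$ and $b\ge0$, set
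\[
\psi(a,t)=a\bigl[f((1-2a)t)-f((1+2a)t)\bigr],\qquad \chi(b,t)=b\,f(te^{-b}/2).
\]
These functions are non-decreasing in $a$ and $b$, respectively, and
\begin{equation}\label{ints}
\int_0^\infty\psi(a,t)\,dt=\frac{4a^2R}{1-4a^2}\le6a^2R,\qquad \int_0^\infty\chi(b,t)\,dt=2be^bR .
\end{equation}

\begin{lemma}\label{lem:exchange}
Let $\bx\in\F$, and let $a,b$ be measurable functions on the strip.
\begin{description}
\item[a)] If $0\le a\le1/4$, then $\int a\,|X-f|\le3D+\int\psi(a,t)$.
\item[b)] If $b\ge0$ and $|\{\omega:b(t,\omega)\ge u\}|\le e^{-3u}$ for all $t,u>0$, then $\int bX\le D+\int\chi(b,t)$.
\end{description}
\end{lemma}

\begin{proof}
Test the supremum defining $H(k)$ with the sets $\{t\le k-|E|\}\cup E$ and $\{t\le k+|E|\}\setminus E$. By \eqref{mart},
\begin{align}
H(k)&\ge\int_EX-\int_{k-|E|}^kf(t)\,dt &&\text{if }E\subset\{t>k\},\ |E|\le k,\label{up}\\
H(k)&\ge\int_k^{k+|E|}f(t)\,dt-\int_EX &&\text{if }E\subset\{t<k\}.\label{down}
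\end{align}

{\bf a)} The function $t\mapsto f(2k-t)$ is non-decreasing on $(0,2k)$. Consequently, $\int_Ef(2k-t)\ge\int_{k-|E|}^kf(t)\,dt$ for $E\subset\{k<t<2k\}$, and $\int_Ef(2k-t)\le\int_k^{k+|E|}f(t)\,dt$ for $E\subset\{t<k\}$. Insert these bounds in \eqref{up} and \eqref{down}, and choose $E$ to be the set where the resulting integrand is positive. This gives
\[
H(k)\ge\int_{\{k<t<2k\}}\bigl(X-f(2k-t)\bigr)_+,\qquad H(k)\ge\int_{\{t<k\}}\bigl(f(2k-t)-X\bigr)_+ .
\]
Integrate against $dk/k$ and exchange the order of integration. At the point $(t,\omega)$, keep only $k\in((1-a)t,t)$ in the first inequality and $k\in(t,(1+a)t)$ in the second. Since $-\log(1-a)\ge a$ and $\log(1+a)\ge a/2$,
\[
D\ge\int a\bigl(X-f((1-2a)t)\bigr)_+,\qquad 2D\ge\int a\bigl(f((1+2a)t)-X\bigr)_+ .
\]
The interval $[f((1+2a)t),f((1-2a)t)]$ contains $f(t)$. Thus $|X-f|$ is at most the length of this interval plus the two positive parts above, which proves a).

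{\bf b)} Let $E_k=\{(t,\omega):t>k,\ b\ge\log(t/k),\ X>f(k/2)\}$. Then $|E_k|\le\int_k^\infty(k/t)^3dt=k/2$, so \eqref{up} gives
\[
H(k)\ge\int_{\{te^{-b}\le k<t\}}\bigl(X-f(k/2)\bigr)_+ .
\]
Integration against $dk/k$ yields $D\ge\int b\,\bigl(X-f(te^{-b}/2)\bigr)_+$, which proves b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pinsker}]
Let $\ell=\|\bx-\xo\|_1\le2R$. Apply part a) with the constant $a=\ell/(12R)$. By \eqref{ints}, $3D\ge a\ell-6a^2R=\ell^2/(24R)$. Now use \eqref{DE}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
Fix $\lambda>0$, put $\sigma=\lambda\eta$, and let $Z$ be the lift of $(\lambda|\zeta_i|)_i$. Define
\[
a=\min\{Z,\tfrac14\},\qquad a'=Z-a,\qquad \Lambda(t)=\tfrac13\log\int_0^1e^{3a'(t,\omega)}d\omega,\qquad b=(a'-\Lambda)_+ .
\]
By Markov's inequality, $b$ satisfies the hypothesis of Lemma~\ref{lem:exchange} b). We have
\[
Z|X-f|\le a|X-f|+a'f+\Lambda X+bX,
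\]
and $\int\Lambda X=\int\Lambda f$ by \eqref{mart}. The lemma therefore gives, simultaneously for all $\bx\in\F$,
\begin{equation}\label{dual}
\lambda\langle\bm\zeta,\bx-\xo\rangle\le4D+\Psi,\qquad \Psi=\int\psi(a,t)+\int a'f+\int\Lambda f+\int\chi(b,t).
\end{equation}
The random variable $\Psi$ does not depend on $\bx$. We show that each of its four terms has expectation $\lesssim\sigma^2R$. Let $g$ be standard normal. At every point, $Z$ is stochastically dominated by $\sigma|g|$. Moreover, $a'\le\min\{Z,Z^2\}$.

For the first term, monotonicity of $\psi$ and \eqref{ints} give the bound $6R\,\E\min\{\sigma|g|,\frac14\}^2\le6\sigma^2R$. For the second, use $\E a'\le\sigma^2$.

For the third term, Jensen's inequality gives $\E\Lambda(t)\le\frac13\log\E\exp\bigl(3(\sigma|g|-\frac14)_+\bigr)$. If $\sigma\ge1$, this is at most $\frac13\log(2e^{9\sigma^2/2})\le2\sigma^2$. If $\sigma\le1$, the inequality $e^{3u}-1\le3ue^{3u}$ bounds it by $\sigma^2\,\E g^2e^{3|g|}$.

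For the fourth term, suppose first that $\sigma\le1$. Since $b\le a'$, monotonicity of $\chi$ and \eqref{ints} bound the expectation by $2\sigma^2R\,\E g^2e^{|g|}$. If $\sigma\ge1$, we use instead that, for every realization and every $t$, the function $b(t,\cdot)$ is stochastically dominated by an exponential variable of rate $3$. The term is then at most $2R\int_0^\infty3ue^{-2u}du=3R/2\le\frac32\sigma^2R$.

By \eqref{DE} and \eqref{dual}, the expected supremum in the theorem is $\lesssim\delta/(\kappa\lambda)+\lambda\eta^2R$. Optimizing over $\lambda$ completes the proof.
\end{proof}

\section{Statistical Analysis under Imperfect Correlation}\label{sec:stat}
\subsection{Introduction}

In this section the clusters $G_1,\dots,G_q$ are disjoint but need not cover $\{1,\dots,p\}$. We allow $q=0$, in which case $\bJ=\bm0$. The only assumption on the covariance is
\[
\bS=\rho\,\bJ+\bm\Gamma,\qquad\rho>0,\qquad\bm\Gamma\succeq\bm0 .
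\]
For $\bm\zeta\sim{\cal N}(\bm0,\bm\Gamma)$, put
\[
\eta^2=\max_i\Gamma_{ii},\qquad \mu=\E\|\bm\zeta\|_\infty\le\eta\sqrt{2\log(2p)} .
\]
The signal $\xs\in\R^p$ is arbitrary. We compare it with any fixed $s$-clustered vector $\xo$, where $s\ge1$. Let $S$ be the support of $\xo$, and set
\[
M=|S|,\qquad R=\|\xo\|_1,\qquad\tau=\|\xs-\xo\|_1 .
\]
Let $\underline w$ be the average of $w_{M+1},\dots,w_p$, or $w_p$ if $M=p$. Assume $\underline w>0$ and put $\theta=w_1/\underline w\ge1$. We assume $\kappa>0$ unless $\xo=\bm0$, in which case $R/\kappa$ is read as zero.

\begin{example}\label{ex:weights}
For $w_i=\log(p^2/i)$, we have $\theta\le2$, $\kappa=\log2$, and $w_1/\kappa\lesssim\log p$. The weights $w_i=\sqrt{\log(2p/i)}$ of \cite{BLT18} also have $w_1/\kappa\lesssim\log p$, with $\theta^2\lesssim\log p$. OSCAR, with $w_i=\lambda_1+\lambda_2(p-i)$, has $\theta\le6$ if $M\le p/2$ and $p\ge4$, but its ratio $w_1/\kappa$ is at least $p-1$.
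\end{example}

\subsection{Main Result and Corollaries}

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ with the following property. Suppose that
\begin{equation}\label{sample}
n\ge K\theta^2s\,\bigl(\log(1+q/s)+\mu^2/\rho\bigr),
\end{equation}
and define
\[
r=\frac{w_1R}{\kappa}\,\sqrt{\frac s\rho}\;\frac{\eta^2}{n}+\sqrt{\frac\rho s}\;\tau+\varepsilon .
\]
With probability at least $1-e^{-n/32}$, every solution $\xh$ of \eqref{c2} or \eqref{c1} satisfies
\[
\|\xh-\xs\|_\bS\lesssim r,\qquad
\|\xh-\xs\|_1\lesssim\theta r\sqrt{s/\rho}+\Bigl(\frac{w_1R}{\kappa}\,r\sqrt{s/\rho}\Bigr)^{1/2}.
\]
\end{theorem}

The choice $\xo=\bm0$ ignores the clusters and returns the bound of \cite{FN14}.

\begin{corollary}
The bound \eqref{old} holds for every $\bm C$, every weight vector, and every $\xs$ with $\|\xs\|_1\le\sqrt s$.
\end{corollary}

\begin{proof}
We may assume $\bS\ne\bm0$. Apply Theorem~\ref{thm:main} with no clusters, sparsity parameter $1$, $\xo=\bm0$, and $\rho=K\theta^2\mu^2/n$. Then $\theta=w_1/\bar w$ and $r\lesssim\theta\mu\|\xs\|_1/\sqrt n+\varepsilon$. On the exceptional event, $\|\xh\|_1\le\theta\|\xs\|_1$ still holds, so the error is at most $2\eta\theta\|\xs\|_1$. Finally, $\eta\lesssim\mu\le\|\bm C\|_1\sqrt{2\log(2d)}$ and $e^{-n/32}\lesssim n^{-1/2}$.
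\end{proof}

\begin{corollary}\label{cor:identical}
Suppose that the clusters form a partition, $\bS=\bJ$, the weights are strictly decreasing, and $\xs=\xo$ is $s$-clustered. If $n\ge K\theta^2s\log(1+q/s)$, then $\|\xh-\xs\|_2\lesssim\varepsilon$ with probability at least $1-e^{-n/32}$.
\end{corollary}

\begin{proof}
Here $\rho=1$ and $\eta=\mu=\tau=0$, so $r=\varepsilon$. By \cite[Theorem 1.1(i)]{FN14}, strictly decreasing weights give equal coefficients to identical columns in any solution of \eqref{c2} or \eqref{c1}. Thus $\bh=\xh-\xs$ is constant on clusters, and $\|\bh\|_2\le\|\bU\bh\|_2=\|\bh\|_\bS$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:preview}]
Take $\xo=\xs$ and note that $\eta^2=1-\rho$. By Example~\ref{ex:weights}, condition \eqref{sample} holds and $r\lesssim(1-\rho)s\log p/n+\varepsilon$. This proves (ii) and gives $\|\xh-\xs\|_1\lesssim\sqrt s\,(r+\sqrt{r\log p})$. Part (i) follows when $r\le1$. When $r>1$, it follows from $\|\xh-\xs\|_1\le3\sqrt s$, which always holds because $w_1=2w_p$. The last claim follows as in Corollary~\ref{cor:identical}.
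\end{proof}

In the setting of Theorem~\ref{thm:preview} we always have $\|\xh-\xs\|_\bS\le\|\xh-\xs\|_1\le3\sqrt s$. Hence (ii) also holds in expectation, with the additional term $3\sqrt s\,e^{-n/32}$.

\subsection{Proof of Theorem \ref{thm:main}}

Changing the sign of all coordinates in a cluster leaves $\bJ$, $\eta$, $\mu$ and $\Om$ unchanged. We may therefore assume $\xo\ge\bm0$ and use $\F$ and $\Ex$ from Section~\ref{sec:cluster}, with $\F=\{\bm0\}$ if $\xo=\bm0$.

\subsubsection{A Lower Bound on the Measurements}

\begin{lemma}\label{lem:gauss}
Let ${\cal K}\subset\{\bh:\|\bh\|_\bS=1\}$ and $\bm z\sim{\cal N}(\bm0,\bS)$. If $\E\sup_{\bh\in{\cal K}}\langle\bm z,\bh\rangle\le\sqrt n/8$, then, with probability at least $1-e^{-n/32}$, all $\bh\in{\cal K}$ satisfy $\|\bA\bh\|_1/n\ge1/4$.
\end{lemma}

\begin{proof}
Write $\bA=\bm B\bS^{1/2}$, with $\bm B$ standard Gaussian, and let $Y=\sup_{\cal K}(\sqrt{2/\pi}-\|\bA\bh\|_1/n)$. The one-sided symmetrization and contraction inequalities \cite{LT91} give $\E Y\le2n^{-1/2}\,\E\sup_{\cal K}\langle\bm z,\bh\rangle\le1/4$. As a function of $\bm B$, $Y$ is $n^{-1/2}$-Lipschitz in the Frobenius norm. Gaussian concentration gives ${\mathbb P}(Y>1/2)\le e^{-n/32}$, and $\sqrt{2/\pi}-1/2>1/4$.
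\end{proof}

\subsubsection{Decomposition of the Error}

Let ${\cal T}=\{\bh:\Om(\xs+\bh)\le\Om(\xs)\}$. This convex set contains $\bm0$ and $\xh-\xs$.

\begin{lemma}\label{lem:decomp}
Let $\bh\in{\cal T}$ and $\ell\ge\max\{\sqrt s\,\|\bU\bh\|_2,\ \tau\}$. Then $\bh=(\xt-\xo)+\bh'$, where
\[
\xt\in\F,\qquad\Ex(\xt)\le3w_1\ell,\qquad\|\bh'\|_1\le7\theta\ell .
\]
\end{lemma}

\begin{proof}
Put $\bx=\xs+\bh$. For each cluster $G\subset S$, let $z_G=\sum_{i\in G}x_i^\circ$ and $y_G=\sum_{i\in G}(x_i)_+$. For $i\in G$, define
\[
x_i'=(x_i)_+\,\frac{z_G}{\max\{y_G,z_G\}},\qquad \widetilde x_i=x_i'+\frac{(z_G-y_G)_+}{|G|},
\]
and let both vectors vanish off $S$. Then $\xt\in\F$. Since $y_G\ge\sum_{i\in G}x_i$,
\[
\|\xt-\bx'\|_1=\sum_{G\subset S}(z_G-y_G)_+\le\sqrt s\,\|\bU\bh\|_2+\tau\le2\ell .
\]

The norm $\Om(\bx)$ is the maximum of $\sum_iw_{\pi(i)}|x_i|$ over permutations $\pi$. Assign $w_1,\dots,w_M$ to $S$ in the order of the entries of $\bx'$, and average over all assignments of the remaining weights to $S^c$. Every coordinate then receives a weight of at least $\underline w$. As $|x_i|=x_i'+|x_i-x_i'|$ for all $i$,
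\[
\Om(\bx)\ge\Om(\bx')+\underline w\,\|\bx-\bx'\|_1\ge\Om(\xt)-2w_1\ell+\underline w\,\|\bx-\bx'\|_1 .
\]
On the other hand, $\Om(\bx)\le\Om(\xs)\le\Om(\xo)+w_1\ell$. Therefore
\[
\Ex(\xt)+\underline w\,\|\bx-\bx'\|_1\le3w_1\ell,
\]
and both terms on the left are non-negative. The vector $\bh'=(\bx-\bx')+(\bx'-\xt)+(\xo-\xs)$ has $\ell_1$ norm at most $3\theta\ell+2\ell+\ell\le7\theta\ell$.
\end{proof}

\subsubsection{Recovery via OWL}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $r_0=r-\varepsilon$, and let $K_1\ge1$ be an absolute constant to be chosen. Fix $t>K_1r_0$ and put $\ell=t\sqrt{s/\rho}$. Since $\rho\|\bU\bh\|_2^2\le\|\bh\|_\bS^2$, Lemma~\ref{lem:decomp} applies to every $\bh$ in ${\cal T}_t=\{\bh\in{\cal T}:\|\bh\|_\bS\le t\}$.

Write $\bm z=\sqrt\rho\,\bU^T\bm g+\bm\zeta$, where $\bm g$ is standard Gaussian in $\R^q$ and independent of $\bm\zeta$. Then $\bm z\sim{\cal N}(\bm0,\bS)$, and
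\[
\langle\bm z,\bh\rangle=\langle\bm g,\sqrt\rho\,\bU\bh\rangle+\langle\bm\zeta,\bh'\rangle+\langle\bm\zeta,\xt-\xo\rangle .
\]
Because $\bU\bh=\bU\bh'$, the vector $\sqrt\rho\,\bU\bh/(7\theta t)$ lies in $\{\bm v\in\R^q:\|\bm v\|_2\le1,\ \|\bm v\|_1\le\sqrt s\}$. The expected supremum of $\langle\bm g,\bm v\rangle$ over this set is $\lesssim\sqrt{s\log(1+q/s)}$. For $s\le q$ this is proved in \cite{PV13}, and for $s>q$ the trivial bound $\sqrt q$ suffices. The second term is at most $7\theta\ell\|\bm\zeta\|_\infty$. By Theorem~\ref{thm:width}, the expected supremum of the third term is $\lesssim\eta\sqrt{Rw_1\ell/\kappa}\le\sqrt{n\,t\,r_0}$. Altogether,
\[
\frac1t\,\E\sup_{\bh\in{\cal T}_t}\langle\bm z,\bh\rangle\ \lesssim\ \theta\sqrt{s\log(1+q/s)}+\theta\mu\sqrt{s/\rho}+\sqrt{n/K_1}.
\]
For large $K$ and $K_1$, the left side is at most $\sqrt n/8$.

Apply Lemma~\ref{lem:gauss} to $\{\bh/t:\bh\in{\cal T},\ \|\bh\|_\bS=t\}$. Since ${\cal T}$ is convex and contains $\bm0$, with probability at least $1-e^{-n/32}$ we have
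\[
\|\bA\bh\|_1/n\ge\|\bh\|_\bS/4\qquad\text{for all }\bh\in{\cal T}\text{ with }\|\bh\|_\bS\ge t .
\]
These events decrease as $t\downarrow K_1r_0$, so their intersection obeys the same probability bound.

The constraint in \eqref{c2} implies the one in \eqref{c1}. As $\xh$ and $\xs$ are both feasible, $\|\bA(\xh-\xs)\|_1/n\le2\varepsilon$. Hence, on the intersection,
\[
\|\xh-\xs\|_\bS\le t_1:=\max\{K_1r_0,8\varepsilon\}\lesssim r .
\]
Finally, apply Lemma~\ref{lem:decomp} with $\ell=t_1\sqrt{s/\rho}$, and then Theorem~\ref{thm:pinsker}. This gives $\|\xh-\xs\|_1\le7\theta\ell+12\sqrt{3w_1R\ell/\kappa}$, as required.
\end{proof}

\section{Optimality of the Rates}\label{sec:lower}
\subsection{Introduction}

We return to the model \eqref{model} and write $\eta^2=1-\rho$. The first two results use the {\it equicorrelated} covariance $\bS=\rho\bJ+\eta^2\bm I$ with $1/2\le\rho<1$, for which the $\bm\xi_i$ in \eqref{latent} are independent. We begin by showing that a sparse estimate cannot achieve Theorem~\ref{thm:preview}(ii). This applies to the LASSO, since \eqref{c2} and \eqref{c1} with the $\ell_1$ norm always have a solution with at most $n$ non-zero entries.

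\begin{proposition}
In the equicorrelated model, let $n\ge s$, and let $\xs$ be $s$-clustered with $\|\xs\|_1=\sqrt s$. Suppose that each cluster in its support has at least $4n$ elements. Then every $\bx$ with at most $n$ non-zero entries satisfies $\|\bx-\xs\|_\bS\ge\frac14\sqrt{(1-\rho)s/n}$.
\end{proposition}

\begin{proof}
Let $\bh=\bx-\xs$. The cluster sizes give $\sqrt n\,\|\xs\|_2\le\sqrt s/2$. Thus
\[
\sqrt s\le\|\bx\|_1+\sqrt s\,\|\bU\bh\|_2\le\sqrt s/2+\sqrt n\,\|\bh\|_2+\sqrt s\,\|\bU\bh\|_2\le\sqrt s/2+2\sqrt n\,\|\bh\|_\bS/\eta .\qedhere
\]
\end{proof}

\subsection{Matching Lower Bounds}

Call $\Omega:\R^p\to\R$ {\it admissible} if it is convex, is invariant under permutations of the coordinates, and has a unique unconstrained minimizer. All OWL norms, all other permutation-invariant norms, and the elastic net penalty are admissible.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,p_0>0$ with the following property. Let $p\ge p_0$, $1/2\le\rho<1$, and
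\[
\max\{s,\ (1-\rho)s\log p\}\le n\le\min\{c(1-\rho)s^3,\ p^{1/8}\}.
\]
There are a partition into $s$ clusters and an $s$-clustered $\xs$ with $\|\xs\|_1=\sqrt s$ such that, in the equicorrelated model, the following holds with probability at least $1-3e^{-n/2}$. For every admissible $\Omega$, every minimizer $\xh$ of $\Omega$ subject to $\bA\bx=\bA\xs$ satisfies
\[
\frac{\|\xh-\xs\|_1}{\sqrt s}\gtrsim\min\Bigl\{1,\sqrt{\frac{(1-\rho)s\log^2p}{n}}\Bigr\},\qquad
\|\xh-\xs\|_\bS\gtrsim(1-\rho)\frac{s\log p}{n}.
\]
\end{theorem}

The event does not depend on $\Omega$, so the regularizer may be tuned with knowledge of both $\bA$ and $\xs$. The minimum with $1$ matches the trivial bound $\|\xh-\xs\|_1\le3\sqrt s$ for the weights of Theorem~\ref{thm:preview}.

\begin{theorem}\label{thm:noise}
Let $p\ge16$, $s\le p^{1/4}$, and $16\log p/s^2\le\varepsilon\le1/\log p$. There are two partitions, one covariance $\bS$ satisfying \eqref{model} with $\rho=1/2$ for both, and vectors $\bx,\bx'$ with the following properties. The vectors are $s$-clustered for the respective partitions, have $\ell_1$ norm at most $\sqrt s$, and satisfy
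\[
\|\bx-\bx'\|_\bS\le\varepsilon/4,\qquad\|\bx-\bx'\|_1\ge\sqrt{s\,\varepsilon\log p}\,/48 .
\]
Consequently, for every $n$ and every estimator based on $(\bA,\by,\bS)$, one of the two signals, with noise satisfying $\|\bm\nu\|_2^2\le n\varepsilon^2$, incurs an $\ell_1$ error of at least $\sqrt{s\,\varepsilon\log p}/96$ with probability at least $15/32$.
\end{theorem}

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:noise}}

The first proof uses one property of $\Omega$: the entries of $\xh$ are ordered like those of a vector in the row space of $\bA$. Such a vector cannot separate many clusters from one another.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\sigma=\eta\sqrt{s/n}\,\log p$ and $\alpha=\log p/(4s)$. Define cluster sizes by $m_1=\lceil\sqrt p\,\rceil$ and $m_{g+1}=\lceil e^\alpha m_g\rceil$ for $g<s$. Then $m_g\le p^{1/4}(\sqrt p+s)\le2p^{3/4}$, so the sizes sum to at most $p$ for large $p$. Enlarge $m_s$ to make the sum equal to $p$. On $G_g$, let $x_i^\star=f_g:=1/(m_g\sqrt s)$. Write $\bh=\xh-\xs$.

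\medskip\noindent{\it Step 1: the event.}
Let $\bar{\bm\xi}_g$ be the average of the $\bm\xi_i$ over $G_g$, and let $\bar\bA$ be the $n\times s$ matrix of cluster averages of the columns of $\bA$. For a unit vector $\bm\lambda\in\R^n$, the vector $\bm v=\bA^T\bm\lambda$ has entries
\[
v_i=u_g+\eta\gamma_i\quad(i\in G_g),\qquad\text{where }\ \bm u=\bar\bA^T\bm\lambda,\quad\gamma_i=\langle\bm\xi_i-\bar{\bm\xi}_g,\bm\lambda\rangle .
\]
The $\gamma_i$ sum to zero on each cluster. We claim that, with probability at least $1-3e^{-n/2}$, for all unit $\bm\lambda$, all $g$ and all $y\in\R$,
\begin{equation}\label{event}
\|\bm u\|_2\le3\sqrt n,\qquad\Bigl|\frac{|\{i\in G_g:\gamma_i>y\}|}{m_g}-\bar\Phi(y)\Bigr|\le\delta:=p^{-1/8}.
\end{equation}
By taking limits, the same bound then holds with $\gamma_i\ge y$.

The matrix $\bar\bA$ is a standard Gaussian matrix with its columns scaled by factors at most one. Its operator norm therefore exceeds $3\sqrt n$ with probability at most $e^{-n/2}$. Half-spaces in $\R^n$ have VC dimension $n+1$. By the VC uniform law of large numbers \cite[Section 8.3]{V18} and the bounded differences inequality, the empirical measure of $(\bm\xi_i)_{i\in G_g}$ is within $O(\sqrt{n/m_g})$ of the Gaussian measure on all half-spaces, except with probability $e^{-2n}$. Also, $\|\bar{\bm\xi}_g\|_2\le3\sqrt{n/m_g}$, except with probability $e^{-2n}$. Since $\bar\Phi$ is $1$-Lipschitz and $\sqrt{n/m_g}\le p^{-3/16}$, a union bound proves the claim for large $p$.

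We work on this event from now on. In particular, at least one eighth of each cluster has $\gamma_i>1$, and at least one eighth has $\gamma_i\le-1$.

\medskip\noindent{\it Step 2: ordering.}
By optimality, $\bm v=\bA^T\bm\lambda\in\partial\Omega(\xh)$ for some $\bm\lambda$. Apply the subgradient inequality to $\xh$ with two entries exchanged. This gives
\begin{equation}\label{order}
(v_i-v_j)(\widehat x_i-\widehat x_j)\ge0\qquad\text{for all }i,j .
\end{equation}
If $\bm\lambda\ne\bm0$, we normalize it. If $\bm\lambda=\bm0$, then $\xh$ is the unique unconstrained minimizer and so is a constant vector. In that case \eqref{order} holds for any unit $\bm\lambda$. We may thus assume both \eqref{event} and \eqref{order}.

Next, every set of at least $s/2$ cluster indices contains two indices $g<g'$ with
\begin{equation}\label{pair}
|u_g-u_{g'}|\le\eta,\qquad f_g/f_{g'}\ge e^{\sigma/416}.
\end{equation}
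Indeed, at most $s/4$ indices have $|u_g|>6\sqrt{n/s}$. The remaining values are covered by $N\le13\sqrt{n/s}/\eta$ intervals of length $\eta$. One interval contains $u_g$ for at least $s/(4N)$ indices of the set, and $s/(4N)\ge2$ if $c\le104^{-2}$. The extreme indices among these differ by at least $s/(8N)$, and $\alpha s/(8N)\ge\sigma/416$.

\medskip\noindent{\it Step 3: the $\ell_1$ error.}
Let $E_g=\sqrt s\,\|\bh_{G_g}\|_1$, so that the average of $|h_i|$ over $G_g$ is $E_gf_g$. The mean of the $E_g$ is $\bar E=\|\bh\|_1/\sqrt s$. Choose a pair as in \eqref{pair} among the indices with $E_g\le2\bar E$. If $i\in G_g$ has $\gamma_i\le-1$ and $j\in G_{g'}$ has $\gamma_j>1$, then $v_j>v_i$, and hence $\widehat x_j\ge\widehat x_i$. Averaging over all such $i$ and $j$ gives $f_{g'}(1+16\bar E)\ge f_g(1-16\bar E)$. Therefore
\begin{equation}\label{l1low}
16\bar E\ge\tanh(\sigma/832)\gtrsim\min\{1,\sigma\},
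\end{equation}
which is the first assertion.

\medskip\noindent{\it Step 4: the $\bS$-error for bounded $\sigma$.}
Let $d=\|\bU\bh\|_2\le\sqrt2\,\|\bh\|_\bS$. It remains to prove that $d\gtrsim\eta\sigma\sqrt{s/n}$. Put
\[
d_g=\sqrt s\,|(\bU\bh)_g|,\qquad Q_g=\sqrt s\sum_{i\in G_g}\gamma_i\widehat x_i,\qquad\bar Q=\frac1s\sum_gQ_g .
\]
The mean of the $d_g$ is at most $d$. Since $\bA\bh=\bm0$, we have $0=\langle\bm v,\bh\rangle=\langle\bm u,\bU\bh\rangle+\eta\sqrt s\,\bar Q$. Hence
\begin{equation}\label{Qbar}
\bar Q\le3d\sqrt{n/s}\,/\eta .
\end{equation}

Let $\pi_g(t)$ be the fraction of $i\in G_g$ with $\widehat x_i>t$. Let $\varphi_g(k/m_g)$ be the sum of the $k$ largest $\gamma_i$ in $G_g$, divided by $m_g$, and interpolate linearly. The function $\varphi_g$ is concave, vanishes at $0$ and $1$, and has $\varphi_g(1/8)\ge1/8$. So $\varphi_g(\pi)\ge\min\{\pi,1-\pi\}/7$. By \eqref{order}, and because the $\gamma_i$ sum to zero,
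\begin{equation}\label{layer}
Q_gf_g=\int_\R\varphi_g(\pi_g(t))\,dt\ge\frac17\int_\R\min\{\pi_g(t),1-\pi_g(t)\}\,dt .
\end{equation}
The last integral is the mean absolute deviation of $\xh_{G_g}$ from its median. This is at least half the mean absolute deviation from its mean. Consequently,
\begin{equation}\label{EQ}
Q_g\ge0,\qquad E_g\le14Q_g+d_g .
\end{equation}
With \eqref{Qbar}, this gives $\bar E\le43\,d\sqrt{n/s}/\eta$. Set $c_1=10^{-6}$. By \eqref{l1low}, the required bound on $d$ follows whenever $\sigma\le1/(48c_1)$.

\medskip\noindent{\it Step 5: the $\bS$-error for large $\sigma$.}
Now let $T=48c_1\sigma\ge1$, and suppose for a contradiction that $d\le c_1\eta\sigma\sqrt{s/n}$. The assumption $n\ge\eta^2s\log p$ gives $d\le c_1$ and $\sigma\le\sqrt{\log p}$. The latter implies $\bar\Phi(T+1)\ge2\delta$ for large $p$. By \eqref{Qbar}, $\bar Q\le T/16$. Thus at least $s/2$ indices satisfy both $Q_g\le T/4$ and $d_g\le1/2$. Choose $g<g'$ among them as in \eqref{pair}.

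Fix $t>0$, and define $y$ by $u_g+\eta y=\min\{v_i:\widehat x_i>t\}$, with $y=\infty$ if the set is empty. By \eqref{order}, every $j$ with $v_j>u_g+\eta y$ has $\widehat x_j>t$. If $y\ge T$, then every index counted by $\pi_g(t)$ has $\gamma_i\ge T$, so $\pi_g(t)\le\varphi_g(\pi_g(t))/T$. If $y<T$, then \eqref{event} and \eqref{pair} give
\[
\pi_g(t)\le2\bar\Phi(y),\qquad\pi_{g'}(t)\ge\tfrac12\bar\Phi(y+1)\ge\tfrac12e^{-3T}\bar\Phi(y).
\]
The last inequality holds because the normal hazard rate at $u$ is at most $u_++1$. In both cases,
\[
\pi_g(t)\le\varphi_g(\pi_g(t))/T+4e^{3T}\pi_{g'}(t).
\]
Integrate over $t>0$. The left side gives the average of $(\widehat x_i)_+$ over $G_g$, which is at least $f_g/2$. By \eqref{layer}, the first term on the right gives at most $f_g/4$. By \eqref{EQ}, $\int_0^\infty\pi_{g'}(t)\,dt\le(1+E_{g'})f_{g'}\le5Tf_{g'}$. Hence
\[
f_g/f_{g'}\le80\,Te^{3T}\le e^{9T}=e^{432c_1\sigma}<e^{\sigma/416},
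\]
contradicting \eqref{pair}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
Put $L=\log p$, $N=\lceil2\sqrt{L/\varepsilon}\,\rceil$, and $\beta=1+L/(4N)$. The hypotheses give $\beta\le2$, $N\le3\sqrt{L/\varepsilon}$, and $N+1\le s$. Let $t_j=\min\{j,N+1-j\}$ and $k_j=\lceil\beta^j\rceil$. Take disjoint sets $B_0,\dots,B_{N+1}$ with $|B_j|=t_jk_j$, so that the first and last are empty. For $0\le j\le N$, define
\[
F_j=B_j\cup B_{j+1},\qquad f_j=\sum_{l=j+1}^N1/k_l .
\]
The sets $F_j$ with $j$ even partition $\bigcup_jB_j$, and so do those with $j$ odd. Let $\bx$ equal $f_j$ on $F_j$ for even $j$, and let $\bx'$ equal $f_j$ on $F_j$ for odd $j$.

On $B_j$, the difference $\bx-\bx'$ equals $(-1)^{j+1}/k_j$. Its $\ell_1$ norm is thus $V=\sum_jt_j\ge N^2/4$. Its sum over any $F_j$ has magnitude $|t_j-t_{j+1}|\le1$. Moreover, $k_jf_{j-1}\le2\beta/(\beta-1)\le16N/L$, so both vectors have $\ell_1$ norm at most $16NV/L$.

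Take $P=\lfloor s/(N+1)\rfloor\ge s/(4N)$ disjoint copies of this construction, and multiply both vectors by $\gamma=\sqrt s\,L/(16NVP)$. This uses at most $2PN^2\beta^N\le2s^2p^{1/4}\le p$ coordinates. The other coordinates are singletons in both partitions and carry zero coefficients. Let $\bJ$ and $\bJ'$ correspond to the two partitions, and put $\bS=(\bJ+\bJ')/2$. Then \eqref{model} holds for both partitions with $\rho=1/2$. Both vectors are $s$-clustered with $\ell_1$ norm at most $\sqrt s$, and
\[
\|\bx-\bx'\|_1=\frac{\sqrt s\,L}{16N}\ge\frac{\sqrt{s\varepsilon L}}{48},\qquad
\|\bx-\bx'\|_\bS\le\gamma\sqrt s\le\frac L{N^2}\le\frac\varepsilon4 .
\]

By Markov's inequality, $\|\bA(\bx-\bx')\|_2^2\le n\varepsilon^2$ with probability at least $15/16$. Give $\bx$ zero noise. Give $\bx'$ the noise $\bA(\bx-\bx')$ on this event, and zero noise otherwise. On the event the two data sets coincide, so any estimate is at distance at least $\|\bx-\bx'\|_1/2$ from one of the two signals.
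\end{proof}

\section{Conclusion}

With logarithmic weights, OWL regularization estimates an $s$-clustered signal with error $O((1-\rho)s\log p/n+\varepsilon)$, without knowledge of the clusters or their sizes. It also recovers the coefficients in $\ell_1$ at correlations bounded away from one. Both noiseless rates are optimal among permutation-invariant norms in the range of Theorem~\ref{thm:lower}. We do not claim optimality for larger $n$, or for each individual profile of cluster sizes. It remains to determine the corresponding sharp rates for penalized OWL regression under independent random noise.

\end{document}
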